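# A SHORT PROOF OF SIGN CONSISTENCY FOR THE LOG-SUM APPROXIMATION TO THE SPIKE AND SLAB ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**SA. Sign consistency of the log-sum estimator.** We give a short proof of the main theorem of Yen [8], Theorem 5.1, which asserts sign consistency without the Irrepresentable Condition. One comparison with the true coefficient vector bounds the estimation error. One second derivative shows that every nonzero estimated coefficient is larger than that error.

Let $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix, and put $S_0=\{j:\beta_j\neq0\}$ and $s=|S_0|$. For $\tau>0$ (written $\tau_3$ in [8]), define

$$\ell=\log(1+\tau^{-1}),\qquad g(t)=\frac{\log(1+\tau^{-1}|t|)}{\ell}.$$

The estimator $\widehat\beta^{\tau}$ is any global minimizer of

$$L(b)=\|y-Xb\|_2^2+\lambda\|b\|_2^2+\rho\sum_{j=1}^p g(b_j).\tag{SA.1}$$

Write $A=X^TX+\lambda I_p$ and $z=X^T\epsilon-\lambda\beta$. All these quantities may depend on $n$. We read $u_n\propto v_n$ as saying that $u_n/v_n$ stays between two positive constants.

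The first three assumptions are Yen's, stated in the form in which the supplement [9] uses them.

ASSUMPTION 1. The eigenvalues of $n^{-1}A$ lie in $[c_1,c_2]$ for constants $0<c_1\le c_2<\infty$. Equivalently, this holds for $n^{-1}(X_S^TX_S+\lambda I)$ for every nonempty index set $S$.

ASSUMPTION 2. $\|X^T\epsilon\|_1=O_P(p)$. This includes the deterministic bound $O(p)$.

ASSUMPTION 3. The parameter $\lambda\ge0$ is bounded, and $0\le\rho=o(n^{1/2})$.

Yen also treats $\rho$ and the sizes of the nonzero coefficients as positive constants; see Section 5 of [8] and the passage from (C.1) to (C.9) in [9]. We record this convention as a fourth assumption. Section SB shows that the theorem is false if any part of it is simply dropped, and shows how far each part can be relaxed.

ASSUMPTION 4. The parameter $\rho$ is bounded away from zero. The numbers $|\beta_j|$, $j\in S_0$, are bounded away from zero and infinity.

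Part (ii) of the following theorem is Yen's result. Part (i) is a finite sample version that needs only Assumption 1. The proof is in Appendix A and uses no other result of this note or of the references.

THEOREM SA.1. *Suppose Assumption 1 holds and $\rho>0$. Let $m$ be the smallest of the numbers $1$ and $|\beta_j|$, $j\in S_0$, and define*

$$R=\frac{2\|z\|_2+\rho\sqrt{s}/m}{c_1n},\qquad r=\Big(\frac{\rho}{2c_2n\ell}\Big)^{1/2}-\tau.$$

(i) *If $R<\min(r,m)$, then every global minimizer of $L$ has the same sign vector as $\beta$.*

(ii) *If Assumptions 2 to 4 also hold, $p\propto n^\alpha$ with $0<\alpha<1/2$, and $\tau\propto n^{-1}$, then*

$$\mathbb P\big\{\operatorname{sign}(\widehat\beta^{\tau}_j)=\operatorname{sign}(\beta_j)\text{ for }j=1,\dots,p\big\}\to1\quad\text{as }n\to\infty.$$

**SB. Some remarks on Assumption 4.** First consider the coefficients. Take $\rho>0$ fixed, and keep Assumptions 1 to 3 and the scalings of $p$ and $\tau$. Then $r\propto(n\log n)^{-1/2}$, so part (i) gives sign consistency under the weaker conditions

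$$\Big(\frac{s\log n}{n}\Big)^{1/2}=o(m),\qquad \lambda\|\beta\|_2=o\Big(\Big(\frac{n}{\log n}\Big)^{1/2}\Big).$$

The next proposition shows that neither condition can be improved by more than logarithmic factors. The one after it identifies exactly which sequences $\rho$ are admissible. Both are proved in Appendix B.

PROPOSITION SB.1. *Let $1\le s<p\le n$, $0\le\lambda\le n$, $\rho=1$ and $\epsilon=0$, and let all nonzero coefficients equal $B>0$. There is a design satisfying Assumption 1 with $c_1=1/2$ and $c_2=5/2$ for which no global minimizer has the correct signs if*

$$\tau+B<\frac{\sqrt{s/n}}{12\,\ell}\qquad\text{or}\qquad\lambda\|\beta\|_2>6\sqrt n.$$

PROPOSITION SB.2. *In Theorem SA.1(ii), the lower bound on $\rho$ can be replaced by $n\rho/p^2\to\infty$. For any sequence $\rho$ allowed by Assumption 3 that violates this condition, the conclusion fails for some model satisfying all the remaining hypotheses.*

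**SC. Connection with earlier proofs.** The log-sum penalty was studied for sparse recovery by Candès et al. [1]. Yen's proof [9, Appendix C] follows the scheme that Zhao and Yu [11] used for the lasso. It splits the subgradient equations into blocks, inverts the active block, and bounds the probabilities of several auxiliary events. However, $L$ is not convex, so a solution of those equations need not be a global minimizer. Appendix A starts from an arbitrary global minimizer and uses neither subgradient equations nor a matrix inverse.

Huang et al. [5] treated global minimizers for bridge penalties, under the same coefficient bounds as in Assumption 4. Zhang and Zhang [10] developed a general theory of global minimizers for concave penalties. Fan and Lv [3] deduced sign consistency by comparing an error bound with a lower bound on the nonzero estimates, and we follow that plan. Their result allows $p>n$ and concerns a penalty with an added $l_1$ term. Its proof uses a hard-thresholding proposition and a case analysis on the size of the selected model.

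The shortest related proof we know is that of Ghosh et al. [4, Theorem 6.1]. It concerns a logarithmic penalty with random scales, fixed $p$ and no ridge term. It has three successive stages:

1. Consistency is proved, to keep the active estimates away from zero.
2. A Lipschitz bound valid in that region gives a rate of convergence.
3. The rate is used to bound the correlation of each inactive covariate with the residual, which shows that deleting a false coordinate would lower the objective.

Our proof has no counterpart of the first stage. We bound the penalty by its chord from the origin to the true coefficient, and this bound holds wherever the estimate lies. The third stage is replaced by a second derivative, which involves neither the response nor the rate, so no residual has to be estimated. What remains is two independent inequalities, (A.2) and (A.3).

The ingredients themselves are known. Lower bounds on nonzero coordinates from second order conditions appear in Nikolova [7] and Chen et al. [2]. Monotonicity of $g(t)/t$ is a standard tool for concave penalties; see, for example, Loh and Wainwright [6]. Our contribution is the observation that these two facts suffice for Yen's theorem once the chord is anchored at the true coefficient.

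## APPENDIX A: PROOF OF THEOREM SA.1

*Proof of Theorem SA.1.* The function $L$ is continuous and coercive, so it has a global minimizer. Let $b$ be any such minimizer and put $w=b-\beta$.

On $[0,\infty)$ the function $g$ is increasing and concave, with $g(0)=0$ and $g(1)=1$. For $j\in S_0$, it therefore lies above its chord on $[0,|\beta_j|]$, and the slope of that chord is at most $g(m)/m\le1/m$. Hence

$$g(\beta_j)-g(b_j)\le\frac{g(\beta_j)}{|\beta_j|}\big(|\beta_j|-|b_j|\big)_+\le\frac{|w_j|}{m}.\tag{A.1}$$

For $j\notin S_0$ we have $g(\beta_j)-g(b_j)\le0$. Expanding $L(b)\le L(\beta)$ and applying the Cauchy–Schwarz inequality gives

$$c_1n\|w\|_2^2\le w^TAw\le2z^Tw+\frac{\rho}{m}\sum_{j\in S_0}|w_j|\le\Big(2\|z\|_2+\frac{\rho\sqrt s}{m}\Big)\|w\|_2.\tag{A.2}$$

Thus $\|w\|_2\le R$.

If $b_j\ne0$, then $L$ is smooth in its $j$th coordinate near $b_j$, and minimality gives

$$0\le\frac{\partial^2L}{\partial b_j^2}(b)=2A_{jj}-\frac{\rho}{\ell\,(\tau+|b_j|)^2}.\tag{A.3}$$

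Since $A_{jj}\le c_2n$, it follows that $|b_j|\ge r$.

Now suppose $R<\min(r,m)$. For $j\in S_0$ we have $|b_j-\beta_j|<|\beta_j|$, so $b_j$ has the sign of $\beta_j$. For $j\notin S_0$ we have $|b_j|<r$, so $b_j=0$. This proves (i).

Under the hypotheses of (ii), $m$ is bounded away from zero and $\|z\|_2\le\|X^T\epsilon\|_1+\lambda\|\beta\|_2=O_P(p)$. Therefore $R=O_P\big((p+\rho\sqrt p)/n\big)=o_P(1)$. Also $r\propto\{\rho/(n\log n)\}^{1/2}$, so

$$\frac{R^2}{r^2}=O_P\Big(\frac{p^2\log n}{n\rho}+\frac{\rho\,p\log n}{n}\Big)=O_P\big((n^{2\alpha-1}+n^{\alpha-1/2})\log n\big)=o_P(1).$$

Hence $\mathbb P\{R<\min(r,m)\}\to1$, and (ii) follows from (i). □

Assumption 2 excludes independent Gaussian errors of fixed positive variance, because each coordinate of $X^T\epsilon$ is then of order $\sqrt n$. Part (i) covers such errors as well, for a range of $\rho$ that is nonempty for every $\alpha<1/2$.

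COROLLARY A.1. *Theorem SA.1(ii) remains true if Assumption 2 is replaced by the conditions $\mathbb E(\epsilon\epsilon^T)=\sigma^2I_n$, with $\sigma$ fixed, and $p\log n=o(\rho)$.*

*Proof of Corollary A.1.* We have $\mathbb E\|X^T\epsilon\|_2^2=\sigma^2\operatorname{tr}(X^TX)\le\sigma^2c_2np$. Markov's inequality and $\rho=o(\sqrt n)$ give $R^2=O_P(p/n)=o_P(1)$. Then $R^2/r^2=O_P(p\log n/\rho)=o_P(1)$, and part (i) applies. □

## APPENDIX B: PROOFS OF PROPOSITION SB.1 AND PROPOSITION SB.2

Below, $e_j$ denotes the $j$th coordinate vector.

*Proof of Proposition SB.1.* Relabel so that $S_0=\{1,\dots,s\}$, and put $k=s+1$ and $v=s^{-1/2}\sum_{j\le s}e_j$. Choose $X$ with

$$n^{-1}X^TX=I_p+\tfrac12(ve_k^T+e_kv^T).$$

The eigenvalues of this matrix lie in $[1/2,3/2]$, so Assumption 1 holds with the stated constants. Put

$$H=2\lambda B+g'(B)=2\lambda B+\frac{1}{\ell(\tau+B)}.$$

Either condition of the proposition implies $H>12\sqrt{n/s}$.

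Suppose a global minimizer $b=\beta+w$ has the correct signs. Stationarity in a coordinate $j\le s$ reads

$$2(n+\lambda)w_j=-2\lambda B-g'(b_j).$$

Thus $0<b_j<B$, so $g'(b_j)\ge g'(B)$ and $w_j\le-H/(4n)$. It follows that $(Aw)_k\le-H\sqrt s/8$. Since $b_k=z_k=0$,

$$L(b+n^{-1/2}e_k)-L(b)=\frac{n+\lambda}{n}+\frac{2(Aw)_k}{\sqrt n}+g(n^{-1/2})\le3-\frac H4\sqrt{\frac sn}<0.$$

This contradicts minimality. □

*Proof of Proposition SB.2.* Suppose $n\rho/p^2\to\infty$. For large $n$ we have $r+\tau\ge p/(n\sqrt{2c_2\ell})$. Hence $r>0$ and

$$g(r)=\ell^{-1}\log\{(r+\tau)/\tau\}\ge\alpha-o(1).$$

Let $b$ be a global minimizer with $b_j\neq0$. By (A.3), $|b_j|\ge r$. Using $g(2t)\le g(t)+\ell^{-1}\log2$, we obtain

$$\begin{aligned}0&\le L(b+b_je_j)+L(b-b_je_j)-2L(b)\\&=2A_{jj}b_j^2+\rho\{g(2b_j)-2g(b_j)\}\\&\le2c_2nb_j^2-\rho\{g(r)-\ell^{-1}\log2\}.\end{aligned}$$

For large $n$, part (i) of Theorem SA.1 therefore holds with $r$ replaced by $r'=\{\alpha\rho/(4c_2n)\}^{1/2}$. As before $R=o_P(1)$, and now

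$$(R/r')^2=O_P\Big(\frac{p^2}{n\rho}+\frac{\rho p}{n}\Big)=o_P(1).$$

This proves the first claim.

Conversely, suppose $\rho\le Kp^2/n$ along a subsequence, and fix $M>\sqrt K$. Take $X^TX=nI_p$, $\lambda=0$, $\beta=e_1$ and $\epsilon=(Mp/n)Xe_2$, so that $\|X^T\epsilon\|_1=Mp$. The objective separates over coordinates. Up to a constant, its second coordinate contributes

$$nt^2-2Mpt+\rho g(t).$$

This vanishes at $t=0$. For large $n$ in the subsequence, $t=Mp/n$ is at most $1$, and the value there is at most $(K-M^2)p^2/n<0$. Every global minimizer then has $b_2\ne0$, although $\beta_2=0$. □
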